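\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{bigthm}{Theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\DeclareMathOperator{\code}{code}
\DeclareMathOperator{\link}{link}
\DeclareMathOperator{\cham}{cham}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\pd}{pd}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\title{Shellable Skeleta of the Polar Complex of a Hyperplane Code}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A hyperplane code records the intersection pattern of $n$ open half-spaces in an open convex set. Itskov, Kunin and Rosen proved that its polar complex is shellable when the arrangement is stable. Here we remove the stability assumption: for every arrangement and $1\le s\le n$, the faces with at most $s$ vertices form a shellable complex if and only if $s\le n-\delta$, where $\delta$ is an explicit measure of degeneracy. We deduce that a hyperplane code has a stable realization exactly when its polar complex is shellable. We also show that shellability excludes strong bitflip local obstructions, and that recognizing stable hyperplane codes is $\exists\R$-complete, even among codes with a shellable polar complex.
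\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A one-layer feedforward network with $n$ output neurons responds to each input with a set of active neurons. As the input ranges over an open convex set, these responses form a \emph{hyperplane code} $\cC\subseteq 2^{[n]}$ \cite{GI}. Itskov, Kunin and Rosen attached to each code a simplicial complex, the \emph{polar complex} $\Gamma(\cC)$. They proved that it is shellable whenever the underlying arrangement is \emph{stable}, i.e.\ its hyperplanes meet generically inside the input set \cite[Theorem 4]{IKR}. Networks with shared or integer weights often violate this assumption, and their polar complexes need not be shellable. This leads to our question: how much shellability survives in an arbitrary hyperplane code?

Stable hyperplane codes are Lawrence's realizable lopsided sets \cite{La}, and shellings of their polar complexes are the corner peelings of learning theory \cite{CCMW}. The closest earlier result for degenerate arrangements is due to Knauer and Marc \cite[Proposition 5.5]{KM}, who extended corner peelings to the regions of any arrangement in an open convex set. Their corners may consist of several regions, and these peelings are no longer shellings of $\Gamma(\cC)$. On the topological side, Edelman, Reiner and Welker \cite{ERW} found the homotopy type of the complex of acyclic sets of an oriented matroid, Jonsson \cite{Jo} studied skeleta of related complexes of graphs, and Yang \cite{Ya} studied free resolutions and the Cohen--Macaulay property for polar complexes, which he calls suboplexes.

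We determine exactly which skeleta of $\Gamma(\cC)$ are shellable, for every hyperplane code, including those with codewords that occur only on lower-dimensional sets. Section~\ref{S:background} fixes notation. In Section~\ref{S:defect} we introduce the \emph{defect} of an arrangement and show that it obstructs shellability. Section~\ref{S:main} states that this is the only obstruction, gives a converse to \cite[Theorem 4]{IKR} within the class of hyperplane codes, and answers two questions from \cite[Section 5]{IKR}. The results are discussed in Section~\ref{S:discussion} and translated into commutative algebra in Section~\ref{S:algebra}. Their proofs occupy Section~\ref{S:proofs}.

\section{Background}\label{S:background}

\subsection{Hyperplane codes and the polar complex}
We follow the conventions of \cite{IKR}. An \emph{arrangement} $(\cH,X)$ consists of a nonempty open convex set $X\subseteq\R^d$ and $n\ge1$ affine functions $\ell_i(x)=w_i\cdot x-h_i$ with $w_i\neq0$. Put $H_i=\{\ell_i=0\}$ and
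\[ \sigma(x)=\{i\mid \ell_i(x)>0\},\qquad \code(\cH,X)=\{\sigma(x)\mid x\in X\}. \]
Codes of this form are \emph{hyperplane codes}. The \emph{atom} of $\sigma$ is $\{x\in X\mid\sigma(x)=\sigma\}$. For $A\subseteq[n]$ write
\[ H_A=\bigcap_{i\in A}H_i,\qquad W_A=\operatorname{span}\{w_i\mid i\in A\},\qquad \rk A=\dim W_A. \]
The \emph{chamber complex} is $\cham(\cH,X)=\{A\mid H_A\cap X\ne\varnothing\}$. The arrangement is \emph{stable} if $\rk A=|A|$ for all $A\in\cham(\cH,X)$, and its code is then a \emph{stable hyperplane code}. Nonempty atoms of a stable arrangement have nonempty interior \cite[Lemma 2.4]{IKR}.

For any code $\cC$, let $\Delta(\cC)$ be the complex of all subsets of codewords. The \emph{polar complex} $\Gamma(\cC)$ has vertices in $[n]\sqcup\overline{[n]}$ and facets
\[ \Sigma(\sigma)=\sigma\sqcup\overline{[n]\setminus\sigma},\qquad\sigma\in\cC. \]
For $1\le s\le n$ we denote by $\Gamma_s(\cC)$ the skeleton formed by the faces with at most $s$ vertices. Thus $\Gamma_n(\cC)=\Gamma(\cC)$.

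\subsection{Shellability}
An \emph{ordered partition} of a simplicial complex is a partition of its faces into intervals $[B_j,M_j]=\{F\mid B_j\subseteq F\subseteq M_j\}$, $j=1,\dots,t$, such that the first $j$ intervals form a subcomplex for every $j$. A pure complex is \emph{shellable} if it has an ordered partition in which every $M_j$ is a facet; this restates \cite[Definition 7.1]{IKR}.

By Reisner's criterion, a complex is \emph{Cohen--Macaulay} over a field $\Bbbk$ if and only if the link of each face has no reduced $\Bbbk$-homology below its top dimension. Shellable complexes are Cohen--Macaulay over every field \cite{St}. We also use the nerve theorem: the nerve of finitely many open convex sets is homotopy equivalent to their union \cite{Bj}.

\subsection{Bitflips and lopsided codes}
The group $(\mathbb Z_2)^n$ acts on codes by flipping bits, and $\Gamma(g\cdot\cC)\cong\Gamma(\cC)$. Let $\tau\in\Delta(g\cdot\cC)\setminus g\cdot\cC$, where $\tau=\varnothing$ is allowed. The pair $(g,\tau)$ is a \emph{weak} (respectively \emph{strong}) \emph{bitflip local obstruction} if $\link_\tau\Delta(g\cdot\cC)$ is not contractible (respectively not collapsible).

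A code $\cC$ is \emph{lopsided} if, for every subcube $Q$ of $2^{[n]}$, the set $\cC\cap Q$ is invariant under the antipodal map of $Q$ only when it is empty or equal to $Q$.

\begin{lem}[\cite{La,BCDK}]\label{L:lop}
Lopsidedness is preserved by bitflips, by complementation in $2^{[n]}$, by restriction to a subcube, and by deleting a neuron from all codewords. A nonempty lopsided code induces a connected subgraph of the cube.
\end{lem}

\section{An obstruction to shellability}\label{S:defect}

A linear dependence among concurrent hyperplanes does not always damage the polar complex. The dependences that matter are those among neurons that can fire together.

\begin{defn}
The \emph{defect} of an arrangement $(\cH,X)$ with code $\cC$ is
\[ \delta=\max\bigl\{\,|A|-\rk A\ \bigm|\ A\in\Delta(\cC)\cap\cham(\cH,X)\bigr\}. \]
\end{defn}

We have $0\le\delta\le n-1$, and stable arrangements have defect zero.

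\begin{ex}\label{Ex:three}
Take $X=\R^2$, $\ell_1=x+y$, $\ell_2=x-y$ and $\ell_3=x$, as in \cite[Example 2.6]{IKR}. The three lines are concurrent and $123$ is a codeword, so $\delta=1$. The polar complex is an annulus. It is not shellable, but its graph is. If we replace $\ell_3$ by $-x$, the arrangement is still not stable, but $123$ is no longer a codeword and $\delta=0$.
\end{ex}

A positive defect produces a link that is a homotopy sphere of too small a dimension.

\begin{prop}\label{P:sphere}
Suppose $\delta\ge1$. Let $A\in\Delta(\cC)\cap\cham(\cH,X)$ attain the defect, and put $r=\rk A$. Then $\Gamma(\cC)$ has a face $F$ with $|F|=n-\delta-r$ and $\link_F\Gamma(\cC)\simeq S^{r-1}$.
\end{prop}

\begin{proof}
Since $X$ is open, there is a point $p\in H_A\cap X$ that lies only on those $H_j$ that contain $H_A$. Let $N=\{j\notin A\mid p\in H_j\}$, so that $w_j\in W_A$ for $j\in N$. Put $F=\Sigma(\sigma(p))\setminus\overline A$. Then $\overline N\subseteq F$ and $|F|=n-|A|=n-\delta-r$.

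A set $G\subseteq A\sqcup\overline A$ lies in the link of $F$ if and only if some $v\in W_A$ satisfies
\begin{equation}\label{E:local}
w_i\cdot v>0\quad(i\in G),\qquad w_j\cdot v\le0\quad(\bar j\in G\cup\overline N).
\end{equation}
Indeed, if $F\cup G\subseteq\Sigma(\sigma(x))$, take for $v$ the orthogonal projection of $x-p$ to $W_A$. Conversely, take $x=p+tv$ with $t>0$ small.

For all small $\eps>0$, the solvability of \eqref{E:local} is equivalent to that of
\begin{equation}\label{E:open}
w_i\cdot v>1\quad(i\in G),\qquad w_j\cdot v<\eps\quad(\bar j\in G\cup\overline N).
\end{equation}
One direction is rescaling. For the other, the values of $\eps$ for which the non-strict version of \eqref{E:open} is solvable form a projection of a polyhedron, hence a closed set. This set misses $0$ when \eqref{E:local} is unsolvable.

The link is therefore the nerve of the open convex sets $Q\cap\{w_i\cdot v>1\}$ and $Q\cap\{w_i\cdot v<\eps\}$, $i\in A$, where
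\[ Q=\{v\in W_A\mid w_j\cdot v<\eps\text{ for all }j\in N\}. \]
Their union is $Q\setminus D$, where
\[ D=\{v\in W_A\mid \eps\le w_i\cdot v\le1\text{ for all }i\in A\}. \]
The convex set $D$ is compact because the $w_i$ span $W_A$. It is nonempty for small $\eps$ because $A\in\Delta(\cC)$. Moreover $D\subseteq Q$. For if $v\in D$ had $w_j\cdot v>0$ with $j\in N$, then $A\cup j\subseteq\sigma(p+tv)$ for small $t>0$. The set $A\cup j$ would then be a member of $\Delta(\cC)\cap\cham(\cH,X)$ of rank $r$, contrary to the choice of $A$.

Choose $\theta>0$ so that the closed $\theta$-neighborhood of $D$ in $W_A$ lies in $Q$. Moving each point along the ray from its nearest point in $D$ deformation retracts $Q\setminus D$ onto the boundary of this neighborhood, which is an $(r-1)$-sphere. The nerve theorem finishes the proof.
\end{proof}

\section{The main results}\label{S:main}

Our first result says that Proposition~\ref{P:sphere} describes the only obstruction. No genericity is assumed.

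\begin{bigthm}\label{T:main}
Let $(\cH,X)$ be an arrangement of $n$ hyperplanes in an open convex set, with code $\cC$ and defect $\delta$. For $1\le s\le n$ and any field $\Bbbk$, the following are equivalent:
\begin{enumerate}
\item $\Gamma_s(\cC)$ is shellable;
\item $\Gamma_s(\cC)$ is Cohen--Macaulay over $\Bbbk$;
\item $s\le n-\delta$.
\end{enumerate}
In particular, all realizations of a hyperplane code have the same defect.
\end{bigthm}

For a stable arrangement and $s=n$ we recover \cite[Theorem 4]{IKR}. Among hyperplane codes, that theorem also has a converse.

\begin{bigthm}\label{T:converse}
Let $\cC$ be a hyperplane code realized in $\R^d$. Then $\Gamma(\cC)$ is shellable if and only if $\cC$ is a stable hyperplane code. In that case $\cC$ has a stable realization in $\R^d$.
\end{bigthm}

Theorem~\ref{T:main} applies equally when only the full-dimensional regions are recorded, which is the setting of \cite{KM}.

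\begin{cor}
For an arrangement $(\cH,X)$, let $\cC^\circ=\{\sigma(x)\mid x\in X\setminus\bigcup_iH_i\}$. Then $\Gamma_s(\cC^\circ)$ is shellable if and only if $|A|-\rk A\le n-s$ for all $A\in\cham(\cH,X)$.
\end{cor}

\begin{proof}
Reorienting hyperplanes changes $\cC^\circ$ by a bitflip, so we may assume $\sigma(q)=[n]$ for some $q\in X$. For $x\in X$ and small $t>0$, the point $x+t(x-q)$ lies on no hyperplane and has codeword $\sigma(x)$. Hence $\cC^\circ=\code(\cH,X)$. Since $\Delta(\cC^\circ)=2^{[n]}$, the claim is Theorem~\ref{T:main}.
\end{proof}

The remaining results concern codes given without a realization. By \cite[Theorem 5]{IKR}, shellability excludes weak bitflip local obstructions, and the strong ones were left open there.

\begin{bigthm}\label{T:strong}
Let $\cC$ be a nonempty code. If $\Gamma(\cC)$ is Cohen--Macaulay over some field, or if $\cC$ has no weak bitflip local obstruction, then $\cC$ has no strong bitflip local obstruction. In particular, this holds whenever $\Gamma(\cC)$ is shellable.
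\end{bigthm}

It was also asked in \cite[Section 5]{IKR} whether shellability characterizes stable hyperplane codes among all codes. Recall that $\exists\R$ is the class of problems reducible in polynomial time to the existential theory of the reals.

\begin{bigthm}\label{T:hard}
There are codes with a shellable polar complex that are not hyperplane codes. Deciding whether a list of $0/1$ vectors is a stable hyperplane code is $\exists\R$-complete, even if a shelling of its polar complex is supplied.
\end{bigthm}

\section{Discussion}\label{S:discussion}

For a hyperplane code $\cC$, our results give
\[
\cC\text{ has a stable realization}\iff\delta=0\iff\Gamma(\cC)\text{ is shellable},
\]
while for an arbitrary nonempty code they give
\[
\Gamma(\cC)\text{ is shellable}\implies
\begin{matrix}\text{no weak bitflip}\\ \text{local obstruction}\end{matrix}\iff
\begin{matrix}\text{no strong bitflip}\\ \text{local obstruction.}\end{matrix}
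\]
Thus shellability tells us exactly when a code known to come from a one-layer network can be produced by a stable one. By Theorems~\ref{T:converse} and~\ref{T:hard}, deciding whether a code with a shellable polar complex comes from such a network at all remains $\exists\R$-hard.

Theorem~\ref{T:hard} has two close precedents. The idea of obtaining a nonrealizable lopsided set from a nonstretchable pseudoline arrangement is due to Lawrence \cite{La}. Kunin, Lienkaemper and Rosen \cite{KLR} used uniform oriented matroids to prove that recognizing convex codes is $\exists\R$-hard. What we add is an exact reduction to stable realizability whose outputs are explicitly shellable.

The geometric hypotheses in Theorem~\ref{T:main} are needed. Hall's arrangement of twelve pseudo-hyperplanes gives a lopsided code whose polar complex is not shellable \cite{Ha}, \cite[Section 4]{CCMW}. Example~\ref{Ex:rp} below shows that the theorem fails for convex sets $X$ that are not open.

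\section{An algebraic signature of the defect}\label{S:algebra}

Let $S=\Bbbk[x_1,\dots,x_n,y_1,\dots,y_n]$, and let $I_{\Gamma(\cC)}\subseteq S$ be the Stanley--Reisner ideal of the polar complex. The depth of $S/I_{\Gamma(\cC)}$ is the largest $s$ for which $\Gamma_s(\cC)$ is Cohen--Macaulay \cite{Sm}. Theorem~\ref{T:main} and the Auslander--Buchsbaum formula give the following.

\begin{cor}
If $\cC\subseteq2^{[n]}$ is a hyperplane code of defect $\delta$, then over every field
\[ \depth S/I_{\Gamma(\cC)}=n-\delta,\qquad \pd S/I_{\Gamma(\cC)}=n+\delta. \]
\end{cor}

The defect of a network can therefore be computed from its codewords, without knowing its weights.

\begin{ex}\label{Ex:rp}
Let $\Lambda$ be the six-vertex triangulation of $\R P^2$, and let $K\subseteq\R^6$ be the open cone on which $\sum_{i\in\tau}x_i>0$ for all nonfaces $\tau$ of $\Lambda$. On $K$ the coordinate hyperplanes produce the stable code $\cC_0$ of complements of faces of $\Lambda$. On the convex set $K\cup\{0\}$ they produce $\cC=\cC_0\cup\{\varnothing\}$. The new facet meets $\Gamma(\cC_0)$ in a copy of $\Lambda$. The face rings of this facet and of $\Gamma(\cC_0)$ both have depth $6$, so the Mayer--Vietoris sequence of face rings gives $\depth\Bbbk[\Gamma(\cC)]=\depth\Bbbk[\Lambda]+1$. This is $4$ over $\mathbb Q$ and $3$ over $\mathbb F_2$. Hence $\Gamma_4(\cC)$ is Cohen--Macaulay over $\mathbb Q$ but not shellable.
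\end{ex}

\section{Proofs of Theorems \ref{T:main}--\ref{T:hard}}\label{S:proofs}

\subsection{Shellability}
The proof of Theorem~\ref{T:main} has three steps. First, we replace each hyperplane by a thin slab on its positive side, so that $\Gamma(\cC)$ becomes the nerve of $2n$ closed half-spaces in general position. Next, we sort the faces by the point at which a convex function is smallest on the corresponding intersection. This kind of sweep goes back to Wegner \cite{We}, and a linear one is used in \cite{IKR}. Lastly, we show that each of these points lies in at most $\delta$ slabs. The following lemma turns that bound into a shelling.

\begin{lem}\label{L:partition}
If $\Gamma(\cC)$ has an ordered partition with $|M_j|\ge s$ for all $j$, then $\Gamma_s(\cC)$ is shellable.
\end{lem}

\begin{proof}
Discard the intervals with $|B_j|>s$. For each remaining $j$, the subsets of $M_j\setminus B_j$ with at most $s-|B_j|$ elements form a skeleton of a simplex. This skeleton is shellable, so it has an ordered partition with all tops of size $s-|B_j|$. Adjoin $B_j$ to every set in this partition, and concatenate the resulting lists in increasing order of $j$. We obtain a partition of $\Gamma_s(\cC)$ into intervals whose tops have size $s$. It is ordered: a subset of a face in $[B_j,M_j]$ either contains $B_j$, and then occurs no later in the $j$-th list, or lies in some $[B_k,M_k]$ with $k<j$.
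\end{proof}

Fix $(\cH,X)$ with code $\cC$ and defect $\delta$. For each $\sigma\in\cC$ choose a point $x_\sigma$ in its atom. Choose a compact $d$-dimensional polytope $P\subseteq X$ whose interior $P^\circ$ contains all the $x_\sigma$.

\begin{lem}\label{L:f}
There are a smooth strictly convex function $f\colon P^\circ\to\R$ with compact sublevel sets and a number $\eta>0$ with the following property. Let $Y=\{x\mid f(x)\le\max_\sigma f(x_\sigma)\}$, and suppose that $x\in Y$ and $B\subseteq A\subseteq[n]$ satisfy
\[ \nabla f(x)\in W_B,\qquad |\ell_i(x)|\le\eta\quad\text{for all }i\in A. \]
Then $A\in\cham(\cH,X)$ and $\rk A=\rk B$.
\end{lem}

\begin{proof}
Write $P^\circ=\{\psi_1>0,\dots,\psi_k>0\}$ with $\psi_j$ affine. The barrier $\phi=-\sum_j\log\psi_j$ is smooth, strictly convex, and tends to infinity at the boundary. The same holds for $f(x)=\phi(x)-c\cdot x$, for any $c\in\R^d$.

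For each pair $B\subseteq A$ with $\rk B<\rk A$ and $H_A\cap P^\circ\ne\varnothing$, consider the smooth map
\[ (H_A\cap P^\circ)\times W_B\to\R^d,\qquad (x,u)\mapsto\nabla\phi(x)-u. \]
Its domain has dimension $d-\rk A+\rk B<d$, so its image has measure zero. Choose $c$ outside all these images.

Now let $B\subseteq A$ be a pair for which the conclusion fails. Then $H_A$ misses the compact set $\{x\in Y\mid\nabla f(x)\in W_B\}$, either because it misses $X$ or by the choice of $c$. So $\max_{i\in A}|\ell_i|$ has a positive lower bound on that set. Take $\eta$ smaller than these finitely many bounds.
\end{proof}

\begin{prop}\label{P:sweep}
The complex $\Gamma(\cC)$ has an ordered partition with $|M_j|\ge n-\delta$ for all $j$.
\end{prop}

\begin{proof}
\textbf{(1) The slabs.} Take $f$, $Y$ and $\eta$ from Lemma~\ref{L:f}, and decrease $\eta$ so that $\eta<\ell_i(x_\sigma)$ whenever $i\in\sigma\in\cC$. If $F\subseteq[n]\sqcup\overline{[n]}$ is a nonface of $\Gamma(\cC)$, the system
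\[ x\in P,\qquad \ell_i(x)\ge\eta/2\quad(i\in F),\qquad \ell_j(x)\le\alpha\quad(\bar j\in F) \]
has no solution for $\alpha=0$. By compactness we can fix $\alpha\in(0,\eta/2)$ for which it has no solution for any nonface $F$.

Choose $a_i\in(0,\alpha)$ and $b_i\in(\eta/2,\eta)$ so that any of the $2n$ hyperplanes $\{\ell_i=a_i\}$, $\{\ell_i=b_i\}$ that share a point have linearly independent normals. This excludes only the solutions of finitely many nontrivial affine equations in the $a_i,b_i$. Define the half-spaces
\[ U_i=\{\ell_i\ge b_i\},\qquad U_{\bar i}=\{\ell_i\le a_i\}, \]
with inward normals $u_i=w_i$ and $u_{\bar i}=-w_i$, and put $U_F=P^\circ\cap\bigcap_{v\in F}U_v$. If $F$ is a nonface, then $U_F=\varnothing$. If $F\subseteq\Sigma(\sigma)$ with $\sigma\in\cC$, then $x_\sigma\in U_F$. Hence for each face $F$ the function $f$ has a unique minimizer $p_F$ on $U_F$, and $p_F\in Y$.

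\textbf{(2) The partition.} Let $p$ be one of the points $p_F$. Let $M(p)=\{v\mid p\in U_v\}$, and let $T(p)\subseteq M(p)$ index the half-spaces that have $p$ on their boundary. By the Karush--Kuhn--Tucker conditions for a convex function under affine constraints, a set $G$ is a face with $p_G=p$ if and only if
\[ G\subseteq M(p)\quad\text{and}\quad\nabla f(p)\in\operatorname{cone}\{u_v\mid v\in G\cap T(p)\}. \]
The vectors $u_v$, $v\in T(p)$, are linearly independent. So $\nabla f(p)$ has a unique expansion in them, and its coefficients are nonnegative. Let $B(p)$ be the support of this expansion. Then
\[ \{G\in\Gamma(\cC)\mid p_G=p\}=[B(p),M(p)]. \]
List these intervals by increasing $f(p)$, breaking ties arbitrarily. If $G\subseteq F$, then $U_F\subseteq U_G$, so either $p_G=p_F$ or $f(p_G)<f(p_F)$. The list is therefore an ordered partition.

\textbf{(3) The bound.} Let $J=\{i\mid a_i<\ell_i(p)<b_i\}$. The set $M(p)$ contains neither of $i,\bar i$ for $i\in J$, and exactly one of them otherwise, so $|M(p)|=n-|J|$. Let $B=\{i\mid i\in B(p)\text{ or }\bar i\in B(p)\}$. Then $B\cap J=\varnothing$, $\rk B=|B|$ and $\nabla f(p)\in W_B$.

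Put $A=B\cup J$. For every $i\in A$ we have
\[ 0<a_i\le\ell_i(p)\le b_i<\eta. \]
The lower bound gives $A\subseteq\sigma(p)$, so $A\in\Delta(\cC)$. The upper bound and Lemma~\ref{L:f} give $A\in\cham(\cH,X)$ and $\rk A=|B|$. Hence $|J|=|A|-\rk A\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Proposition~\ref{P:sweep} and Lemma~\ref{L:partition} show that (3) implies (1), and (1) always implies (2). Suppose $s>n-\delta$. Then $\delta\ge1$; take $F$ and $r$ from Proposition~\ref{P:sphere}. The link of $F$ in $\Gamma_s(\cC)$ is the skeleton of $\link_F\Gamma(\cC)$ of dimension $s-|F|-1\ge r$. It thus has nonzero reduced homology in degree $r-1$, which is below its dimension, and (2) fails.
\end{proof}

\subsection{Stable realizations}
\begin{proof}[Proof of Theorem~\ref{T:converse}]
By Theorem~\ref{T:main}, it suffices to find a stable realization in $\R^d$ when $\delta=0$. Choose vectors $b^k\to0$ in $\R^n$ with positive entries such that the functions $\ell_i-b_i^k$ define a stable arrangement on $P^\circ$ for each $k$. Passing to a subsequence, we may assume that these arrangements all have the same code $\cC'$. The points $x_\sigma$ show that $\cC\subseteq\cC'$.

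Let $\sigma\in\cC'$, and let $x^k\in P^\circ$ have codeword $\sigma$ in the $k$-th arrangement. We may assume $x^k\to p\in P\subseteq X$. Put $Z=\{i\mid\ell_i(p)=0\}$, so that $\sigma\setminus Z=\sigma(p)$. For $i\in\sigma\cap Z$ we have $w_i\cdot(x^k-p)>0$. We can therefore choose a maximal set $A$ with $\sigma\cap Z\subseteq A\subseteq Z$ for which some vector $u$ has $w_i\cdot u>0$ for all $i\in A$.

The points $p$ and $p+tu$, with $t>0$ small, show that $A\in\cham(\cH,X)\cap\Delta(\cC)$. Since $\delta=0$, the vectors $w_i$, $i\in A$, are linearly independent. Choose $v$ with $w_i\cdot v=1$ for $i\in\sigma\cap Z$ and $w_i\cdot v=0$ for $i\in A\setminus\sigma$. Then $w_j\cdot v\le0$ for $j\in Z\setminus A$, since otherwise $v+\eps u$ would contradict the maximality of $A$ for small $\eps>0$. Hence $\sigma(p+tv)=\sigma$ for small $t>0$, and $\cC'=\cC$.
\end{proof}

\subsection{Strong bitflip obstructions}
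We first reduce to lopsided codes. For shellable polar complexes the next lemma is contained in \cite[Section 4]{CCMW}. For Cohen--Macaulay ones, compare the cubical characterization in \cite{Ya}.

\begin{lem}\label{L:parity}
Under either hypothesis of Theorem~\ref{T:strong}, the code $\cC$ is lopsided.
\end{lem}

\begin{proof}
Suppose $\cC\cap Q$ is antipodally invariant, nonempty and different from $Q$. Both hypotheses are invariant under bitflips, so we may assume that $Q=2^E$ and $\varnothing\notin\cC$. Let $\Lambda$ be the polar complex of the code $\cC\cap2^E$ on $E$. It is the link of $\overline{[n]\setminus E}$ in $\Gamma(\cC)$. Exchanging barred and unbarred vertices is an involution on the faces of $\Lambda$ that fixes only the empty face. So $\Lambda$ has an odd number of faces.

If $\Gamma(\cC)$ is Cohen--Macaulay, then $\Lambda$ has no reduced homology below dimension $|E|-1$. It has none in that dimension either, being a proper subcomplex of an $(|E|-1)$-sphere. Its reduced Euler characteristic vanishes, so its number of faces is even, a contradiction.

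Suppose instead that $\cC$ has no weak bitflip local obstruction. For fixed $\beta\subseteq E$, the sets $\alpha\subseteq E$ with $\alpha\sqcup\overline\beta\in\Lambda$ form the complex $\Delta(\cC\cap2^{E\setminus\beta})$. This equals $\link_\tau\Delta(g\cdot\cC)$, where $\tau=[n]\setminus(E\setminus\beta)$ and $g$ flips the bits in $\tau$. Since $\tau\notin g\cdot\cC$, this complex is void or contractible, and it has an even number of faces. Summing over $\beta$ gives the same contradiction.
\end{proof}

\begin{lem}\label{L:collapse}
If $\cD\subseteq2^{[n]}$ is nonempty and lopsided and $\varnothing\notin\cD$, then $\Delta(\cD)$ is collapsible.
\end{lem}

\begin{proof}
We use induction on $n$, which is necessarily positive. If $\cD$ contains all singletons, then $\varnothing$ is an isolated vertex of the complement of $\cD$. That complement is connected by Lemma~\ref{L:lop}, so it equals $\{\varnothing\}$, and $\Delta(\cD)$ is a simplex.

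Otherwise choose $i$ with $\{i\}\notin\cD$. The deletion and the link of $i$ in $\Delta(\cD)$ are $\Delta(\cD')$ and $\Delta(\cD'')$, where
\[ \cD'=\{\sigma\setminus i\mid\sigma\in\cD\},\qquad\cD''=\{\sigma\setminus i\mid i\in\sigma\in\cD\}. \]
Both codes are lopsided on $[n]\setminus i$, and neither contains $\varnothing$. By induction $\Delta(\cD')$ is collapsible. If $\cD''$ is empty, then $\Delta(\cD)=\Delta(\cD')$. If not, then $\Delta(\cD'')$ is collapsible by induction, and a complex collapses onto the deletion of any vertex with collapsible link \cite[Lemma 7.7]{IKR}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:strong}]
Let $\tau\in\Delta(g\cdot\cC)\setminus g\cdot\cC$. The code $\cD=\{\sigma\setminus\tau\mid\tau\subseteq\sigma\in g\cdot\cC\}$ is nonempty and omits $\varnothing$. It is lopsided by Lemmas~\ref{L:parity} and~\ref{L:lop}. So $\link_\tau\Delta(g\cdot\cC)=\Delta(\cD)$ is collapsible by Lemma~\ref{L:collapse}.
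\end{proof}

\subsection{Recognition}
A \emph{wiring diagram} $\omega$ on $m\ge2$ wires is a sequence of orderings of $[m]$ that passes from $1,\dots,m$ to $m,\dots,1$ by $\binom m2$ swaps of adjacent entries. Let $\cC_\omega$ be the set of all initial segments of these orderings, including $\varnothing$. The diagram is \emph{stretchable} if there are $m$ nonvertical lines, numbered by strictly decreasing slope and with no three concurrent, whose regions yield $\cC_\omega$ when each region is labeled by the set of lines below it. This is the usual notion for simple pseudoline arrangements, since $\cC_\omega$ and the orders of the crossings along the wires determine each other. Nonstretchable diagrams exist, and deciding stretchability is $\exists\R$-complete \cite{Mn,Sh}; see also \cite{Ma}.

We add two neurons $\lambda,\rho$, whose purpose is to force a planar copy of $\omega$ into a realization of any dimension. Let $L$ and $R$ be the chains of initial segments of the first and the last ordering, and set
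\[ \cD_\omega=\cC_\omega\ \cup\ \{\sigma\cup\lambda\mid\sigma\in L\}\ \cup\ \{\sigma\cup\rho\mid\sigma\in R\}\ \cup\ \{\{\lambda,\rho\}\}. \]

\begin{lem}\label{L:wshell}
The complex $\Gamma(\cD_\omega)$ has a shelling computable in polynomial time, and $|\cC_\omega|=1+m+\binom m2$.
\end{lem}

\begin{proof}
We list the codewords and give each codeword $\sigma$ a set $I$ of neurons with two properties: flipping any one bit in $I$ yields an earlier codeword, and no earlier codeword agrees with $\sigma$ on $I$. The new faces of $\Sigma(\sigma)$ are then exactly those that involve every neuron of $I$, so the list is a shelling.

Begin with $L$ in increasing order, taking $I=\varnothing$ for $\varnothing$ and $I=\{i\}$ for $[i]$. Next follow the swaps. A swap of $i<j$ after the initial segment $\tau$ creates the single segment $\tau\cup j$. Take $I=\{i,j\}$: the sets $\tau$ and $\tau\cup\{i,j\}$ have appeared, and no earlier codeword contains $j$ but not $i$. This lists and counts $\cC_\omega$. Then list $\sigma\cup\lambda$ for $\sigma\in L$ in increasing order, with $I$ consisting of $\lambda$ and the last entry of $\sigma$, if any. Do the same for $R$ and $\rho$. End with $\{\lambda,\rho\}$ and $I=\{\lambda,\rho\}$.
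\end{proof}

\begin{lem}\label{L:stretch}
The code $\cD_\omega$ is a stable hyperplane code if and only if $\omega$ is stretchable.
\end{lem}

\begin{proof}
Consider points $o,p,q$ and affine functions $\ell_1,\dots,\ell_m$ with $\ell_i(o)=-1$ and $\ell_i(p),\ell_i(q)>0$. On the half-strip $0\le t\le1$, $y\le0$, define
\[ z(t,y)=\frac{(1-t)p+tq-yo}{1-y},\qquad\gamma_i(t)=-(1-t)\ell_i(p)-t\ell_i(q). \]
The map $z$ sends the half-strip into the triangle $T=\operatorname{conv}\{o,p,q\}$, and its sides $t=0$ and $t=1$ into the segments $op$ and $oq$. Moreover
\begin{equation}\label{E:strip}
\ell_i(z(t,y))=\frac{y-\gamma_i(t)}{1-y}.
\end{equation}

Suppose $\cD_\omega$ has a stable realization. Choose $o,p,q$ generically in the interiors of the atoms of $\{\lambda,\rho\}$, $[m]\cup\lambda$ and $[m]\cup\rho$. By stability, no point of $op$ or $oq$ then lies on two hyperplanes, and no point of $T$ lies on three. Rescale so that $\ell_i(o)=-1$ for $i\in[m]$. Along $op$ the traces of the codewords on $[m]$ form a chain of $m+1$ sets. Neuron $\lambda$ is active on all of $op$, so this chain is $L$. By \eqref{E:strip}, $\gamma_1(0)<\dots<\gamma_m(0)$. In the same way $\gamma_1(1)>\dots>\gamma_m(1)$.

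The lines $y=\gamma_i(t)$ thus have decreasing slopes and cross pairwise in the interior of the half-strip, with no three concurrent. Each of their $1+m+\binom m2$ regions has a crossing on its boundary, and so meets the half-strip. By \eqref{E:strip} its label is the trace on $[m]$ of a codeword of $\cD_\omega$, hence a member of $\cC_\omega$. By the count in Lemma~\ref{L:wshell} the labels exhaust $\cC_\omega$, and $\omega$ is stretchable.

Conversely, let the lines $y=\gamma_i(t)$ stretch $\omega$. After rescaling and translating, all crossings have $0<t<1$, and $\gamma_i<0$ on $[0,1]$. Take a nondegenerate triangle $T$ in $\R^2$ with vertices $o,p,q$, and define $\ell_i$ by the values $-1$, $-\gamma_i(0)$, $-\gamma_i(1)$ at these vertices. Let $H_\lambda$ and $H_\rho$ be the lines spanned by $op$ and $oq$, with positive sides facing away from $T$. At most two of the $m+2$ lines pass through any point of $T$, and they cross transversally.

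Let $X$ be a sufficiently small open convex neighborhood of $T$. By compactness the arrangement is stable on $X$, and its codewords are those that occur arbitrarily close to some point of $T$. The point $o$ contributes the four subsets of $\{\lambda,\rho\}$. The other points of $op$ contribute $\sigma$ and $\sigma\cup\lambda$ for $\sigma\in L$, and those of $oq$ contribute $\sigma$ and $\sigma\cup\rho$ for $\sigma\in R$. By \eqref{E:strip}, the rest of $T$ contributes $\cC_\omega$. So the code is $\cD_\omega$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:hard}]
Lemmas~\ref{L:wshell} and~\ref{L:stretch} give $\exists\R$-hardness. If $\omega$ is not stretchable, then by Theorem~\ref{T:converse} the code $\cD_\omega$ is not a hyperplane code at all.

For membership in $\exists\R$, let $\cC$ be nonempty. Let $O_\sigma\subseteq\R^n$ be the open orthant with positive coordinates $\sigma$, and let $\mathcal N$ be the set of the at most $n|\cC|$ non-codewords that differ from a codeword in one bit. We claim that $\cC$ is a stable hyperplane code if and only if there are vectors
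\[ x_\sigma\in O_\sigma\quad(\sigma\in\cC),\qquad y_\tau\in\overline{O_\tau}\quad(\tau\in\mathcal N),\qquad\text{with all }x_\sigma\cdot y_\tau<0. \]
This is an existential sentence of polynomial size.

Given such vectors, the coordinate hyperplanes form a stable arrangement on the set $\{x\mid x\cdot y_\tau<0\text{ for all }\tau\in\mathcal N\}$. Its code contains $\cC$ and avoids $\mathcal N$. It is connected in the cube, since a generic segment crosses one hyperplane at a time. Hence it equals $\cC$.

Conversely, given a stable realization, let $K=(\ell_1,\dots,\ell_n)(X)$ and choose $x_\sigma\in K\cap O_\sigma$. For $\tau\notin\cC$ the convex set $K$ misses $\overline{O_\tau}$, because by stability a point of $X$ mapping to $\overline{O_\tau}$ could be perturbed to one mapping to $O_\tau$. Strictly separating the compact set $\operatorname{conv}\{x_\sigma\}$ from the closed cone $\overline{O_\tau}$ yields $y_\tau$.
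\end{proof}

\end{document}
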